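# On the Approximability of Influence Tail Bounds: Tight Dependence on Budget and Confidence

Claude

*Autonomous unpublished manuscript*

## Abstract

Tail bound optimization asks for $b$ seeds in an $N$-node network that maximize the reach attained with probability at least $\eta$. Simpson, Lakshmanan, Srinivasan and Thomo showed that it is NP-hard to approximate within $N^{1-\epsilon}$, and concluded that the ratio $N/b$ obtained from arbitrary seeds cannot be beaten. We determine the best ratio as a function of the budget and the confidence. Let $L=\ln\frac1{1-\eta}$. Under the Independent Cascade model, for $\frac12\le\eta\le1-e^{-b}$ and $N$ polynomially bounded in $b$, the best ratio achievable in randomized polynomial time is
$$\Theta\left(1+NL^2/b^3\right),$$
unless NP = RP.

Our algorithm relaxes neither the budget nor the confidence, and it obtains a $1-1/e-o(1)$ fraction of the optimum when $b^3/(NL^2)\to\infty$. Under the Linear Threshold model, with fixed $\eta$ and $N$ polynomially bounded in $b$, the corresponding ratio is $\Theta(1+N/b^2)$.

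**Keywords:** Influence Maximization, Tail Bounds, Hardness of Approximation, Reverse Sampling

## 1 Introduction

A campaign on a social network activates a few seed users and relies on a random cascade to reach the rest. Influence maximization (IM) chooses the seeds to maximize the *expected* reach [8]. A $1-1/e-\epsilon$ fraction of that optimum can be obtained efficiently [2, 8], and this constant is best possible [6].

However, a campaign is usually run once, so its sponsor may prefer a reach that is attained with a stated probability $\eta$. Simpson et al. [15] formulated this objective as their Problem 4. Their Theorem 4.2 states that it is NP-hard to approximate within $N^{1-\epsilon}$. Since any $b$ seeds give ratio $N/b$, they regard the trivial algorithm as optimal. The two bounds meet only when $b=N^{o(1)}$, and neither depends on $\eta$.

Other guarantees for tail objectives change the problem or restrict the network. Zhang et al. [17] minimize the number of seeds, with an additive error that depends on how well the reach concentrates. Wilder and Vorobeychik [16] give a bicriteria guarantee, and Ohsaka and Yoshida [13] optimize over portfolios of seed sets. We know of no earlier algorithm that beats $N/b$ on general networks with large budgets while keeping both $b$ and $\eta$.

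An informal example suggests the right answer. Take a complete network with edge probabilities slightly above $1/N$, so that each seed starts a large cascade with a small probability $\theta$. A large cascade has about $\theta N$ nodes. If none occurs, $b$ seeds reach about $b/\theta$ nodes. When $\theta\approx L/b$, where $L=\ln\frac1{1-\eta}$, a small relative change in the number of initially active nodes decides which outcome can be promised with confidence $\eta$. The outcomes differ by a factor of about $NL^2/b^3$. We show that it is NP-hard to overcome this factor, and that no network is worse by more than a constant.

Our contributions are as follows. (1) Under the Independent Cascade model, we prove NP-hardness within $\Omega(NL^2/b^3)$ for $\frac12\le\eta\le1-e^{-b}$ and $N$ polynomial in $b$. (2) We give a reverse sampling algorithm with ratio $O(1+NL^2/b^3)$ on every network. It runs in polynomial time even when $1-\eta$ is exponentially small. (3) For fixed $\eta$, we obtain ratio $O(1+N/b^2)$ for triggering models, with matching hardness for the Linear Threshold model. Table 1 lists some special cases.

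| Model | Confidence | Best ratio |
|---|---|---|
| Independent Cascade | fixed $\eta\ge1/2$ | $\Theta(1+N/b^3)$ |
| Independent Cascade | $1-1/N$ | $\Theta(1+N\log^2N/b^3)$ |
| Independent Cascade | $1-2^{-b}$ | $\Theta(N/b)$ |
| Linear Threshold | fixed $\eta$ | $\Theta(1+N/b^2)$ |

*Table 1: Best randomized polynomial-time ratios for $N$ polynomial in $b$, assuming NP ≠ RP.*

The analysis uses several known ideas. The decision tree inequalities of [11] and [12] were already combined in [11], and we integrate the first along a family of edge probabilities as in [5]. Our guard sets adapt the stable lotteries and iterated rounding of [3, 7] to partial rankings. The hard instances are built on the nearly critical epidemic [9] and the Wright–Fisher chain. The variance bound in Section 4 is an analogue of the step-limited bound of Sadeh et al. [14].

## 2 Preliminaries

**Independent Cascade Model.** Let $G=(V,E)$ be a directed graph with $|V|=N$. In the Independent Cascade (IC) model, each edge $(u,v)$ is *live* independently with a given rational probability $p_{uv}$. Let $R(S)$ be the set of nodes reachable from $S$ along live edges. For $\eta\in(0,1)$, define
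$$q_\eta(S)=\max\{r:\Pr[|R(S)|\ge r]\ge\eta\},\qquad L=\ln\frac1{\min\{\eta,1-\eta\}}.$$
For $\eta\ge\frac12$, this is the $L$ of the introduction. Note that $L\ge\ln2$.

**Levels.** The network at *level* $s\in\mathbb R$ has edge probabilities
$$p_{uv}(s)=\frac{p_{uv}e^s}{1-p_{uv}+p_{uv}e^s},\qquad\text{so that}\quad p_{uv}'(s)=p_{uv}(s)(1-p_{uv}(s)).$$
Level 0 is the input. We couple all levels by drawing one uniform number in $[0,1]$ per edge. The reached set $R_s(S)$ then grows with $s$. Given a budget $1\le b\le N$, write $\sigma_s(S)=\mathbb E|R_s(S)|$ and $\sigma_s^*=\max_{|S|\le b}\sigma_s(S)$. Clearly $\sigma_s^*\ge b$.

**Reverse Lists.** The *reverse search* from a root $t$ starts with the list $(t)$ and processes listed nodes in order. To process $v$, it goes through the unlisted in-neighbours $u$ of $v$ in a fixed order, tests $(u,v)$, and appends $u$ if the edge is live. The final list is an ordered reverse reachable set [2]: it meets $T$ exactly when $t\in R(T)$. The search *stopped at $T$* halts as soon as a node of $T$ is listed.

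Consider any weighted family of nonempty lists of distinct nodes. Let $\mathrm{cov}(T)$ be the weight of the lists that meet $T$. Passing to a random $b$-subset of $T$ shows that
$$\mathrm{cov}(T)\le\max\{1,|T|/b\}\cdot\max_{|S|\le b}\mathrm{cov}(S).\tag{1}$$
Let $\mathrm{load}_T(v)$ be the weight of the lists that contain $v$ and have no node of $T$ at or before $v$. The *load* of $T$ is $\max_v\mathrm{load}_T(v)$. It cannot increase when $T$ grows.

The *level-$s$ family* gives each list its probability at level $s$, summed over all roots. For this family, $\mathrm{cov}=\sigma_s$, and every edge $(u,v)$ satisfies
$$\sum_t\Pr[\text{the search from }t\text{ stopped at }T\text{ tests }(u,v)]\le\mathrm{load}_T(v).\tag{2}$$

**Decision Trees.** Let $X$ be a random point of a finite product space, and let $X^{(i)}$ be $X$ with coordinate $i$ resampled. The following is inequality (6) of [11], applied to $2f-1$.

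**Lemma 1 ([11]).** *Suppose $f$ takes values in $\{0,1\}$ and is computed by a decision tree that reads coordinate $i$ with probability $\delta_i$. Then every real function $g$ satisfies*
$$|\mathrm{Cov}(f,g)|\le\sum_i\delta_i\,\mathbb E\big(g(X)-g(X^{(i)})\big)_+ .$$

## 3 Seed Set Search

**Problem 1 ([15, Problem 4]).** *Given $G$, $b$ and $\eta$, find a set $T$ of at most $b$ nodes that maximizes $q_\eta(T)$.*

Let OPT be the optimum. An algorithm has ratio $\Gamma$ if its output satisfies $q_\eta(T)\ge\mathrm{OPT}/\Gamma$. We prove the following matching bounds for the IC model.

**Theorem 3.1.** *There is an absolute constant $c>0$ with the following property. Let $N(b)\le b^{O(1)}$ and $\eta(b)$ be computable in time polynomial in $b$. Suppose that $\frac12\le\eta\le1-e^{-b}$ and $cNL^2/b^3\ge1$ for all large $b$. Then Problem 1, restricted to instances with $N=N(b)$ and $\eta=\eta(b)$, is NP-hard to approximate within $cNL^2/b^3$.*

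**Theorem 3.2.** *There are an absolute constant $C$ and a randomized algorithm with the following property. Given any instance of Problem 1 and $\kappa\in(0,\frac1{10})$, the algorithm runs in time polynomial in the input size and $1/\kappa$. With probability at least $1-e^{-N}$, it returns a set $T$ with $|T|\le b$ and*
$$q_\eta(T)\ge\frac{1-1/e-6\kappa}{1+CNL^2/(\kappa^6b^3)}\cdot\mathrm{OPT}.$$

**Remark.** Taking $\eta=\frac12$ and $N$ a large power of $b$ recovers the $N^{1-\epsilon}$ hardness of [15]. Letting $\kappa$ tend to zero slowly gives the fraction $1-1/e-o(1)$ whenever $b^3/(NL^2)\to\infty$.

### 3.1 Hard Instances

**A Nearly Critical Core.** Fix $\alpha\in(0,\frac16]$. Given $m\ge3L/2$ and $n\ge64/\alpha$, set
$$\theta=L/m,\qquad\beta=\alpha\theta/16,\qquad\psi(x)=\frac{x}{1-e^{-x}}.$$
The *core* has $n$ nodes and an edge for every ordered pair of distinct nodes. All edges have the same rational probability $p$, chosen so that
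$$\frac{\psi(\theta)}{1-\beta}\le np\le\frac{\psi(\theta)}{(1-\beta)^2}.$$

**Lemma 2.** *Let $K$ be the reach of $j$ core nodes.*

*(a) $\Pr[K<\beta n]\le e^{-\theta j}$.*

*(b) If $j\le(1-2\alpha)m$, then $\Pr[K\le C_1m^2/L]>e^{-L}$, where $C_1$ depends only on $\alpha$.*

*Proof.* Process the active nodes one at a time, revealing their edges to inactive nodes. Let $Z_i$ count the active unprocessed nodes after $i$ steps. Then $Z_0=j$, and $K$ is the first $i$ with $Z_i=0$. If $n'$ nodes are inactive, the next step changes $Z_i$ by $\mathrm{Bin}(n',p)-1$. Conditionally on the past,
$$\mathbb E\,e^{-x(Z_{i+1}-Z_i)}=e^x\big(1-p(1-e^{-x})\big)^{n'}.\tag{3}$$

(a) While fewer than $\beta n$ nodes are active, $n'p(1-e^{-\theta})\ge\theta$. By (3), $e^{-\theta Z_i}$ is a supermartingale until $Z_i=0$ or at least $\beta n$ nodes are active. Optional stopping gives the claim.

(b) Let $\theta'=(1+\alpha)\theta\le1$ and $y=1-e^{-\theta'}=\theta'/\psi(\theta')$. For $x>0$ we have $\psi(x)=\frac x2+\frac x2\coth\frac x2$, so $\psi'(x)\ge\frac12$ and $\psi(x)\le1+x$. Hence
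$$\psi(\theta)/\psi(\theta')\le1-\alpha\theta/4=1-4\beta.$$
Also $py\le4\theta/n\le\beta$. Therefore
$$-n\ln(1-py)\le\frac{npy}{1-py}\le\theta'\,\frac{1-4\beta}{(1-\beta)^3}\le\theta'(1-\beta)\le\theta'-\lambda,$$
where $\lambda=\beta\theta$. By (3), $e^{-\theta'Z_i-\lambda i}$ is a submartingale up to the bounded stopping time $K$. Thus
$$\mathbb E\,e^{-\lambda K}\ge e^{-\theta'j}\ge e^{-(1-\alpha)L}\ge(1+\alpha L)e^{-L}.$$
Put $D=(L+\ln(2/\alpha))/\lambda$, which is $O(m^2/L)$. Since $L>\frac12$,
$$\Pr[K\le D]\ge\mathbb E\,e^{-\lambda K}-e^{-\lambda D}\ge(1+\alpha L-\alpha/2)e^{-L}>e^{-L}.\qquad\square$$

**The Reduction.** We use the gap hardness of vertex cover in cubic graphs [1, 4]. For some constant $\rho\in(0,1)$, given a cubic graph $H$ and an integer $b$, it is NP-hard to distinguish the following cases:

- YES: $H$ has a vertex cover of size at most $b$.
- NO: every vertex cover of $H$ has size at least $(1+\rho)b$.

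Let $H$ have $m$ edges, and so $2m/3$ vertices. We may assume that $b$ is large and that $m/3\le b\le2m/3$, since the other instances are easy.

*Proof of Theorem 3.1.* Take $\alpha=\rho/6$ and build the core with parameters $m$ and $n=N-2m/3$. Since $L\le b$, we have $m\ge3L/2$ and $N\ge b/c$. For $c\le\frac16$, this gives $n\ge\max\{m,N/2\}$.

Identify the edges of $H$ with $m$ of the core nodes. For each vertex of $H$, add a *selector* node with edges of probability 1 to its three incident edges. The network has $N$ nodes and can be built in polynomial time.

For a seed set $T$, let $j(T)$ count the core nodes that are seeds or out-neighbours of seeded selectors. Call $T$ *weak* if $j(T)\le(1-2\alpha)m$. Selectors have no incoming edges and $e^{-L}=1-\eta$, so Lemma 2(b) gives
$$q_\eta(T)\le b+C_1m^2/L\le C_2b^2/L$$
for every weak $T$, where $C_2$ is an absolute constant.

In the NO case, every seed set is weak. Indeed, $b'\le b$ selectors leave at least $(1+\rho)b-b'$ edges uncovered, because one further vertex per uncovered edge completes a cover. The other seeds add at most $b-b'$ core nodes. Hence $j(T)\le m-\rho b\le(1-2\alpha)m$.

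In the YES case, a vertex cover has $j(T)=m$. By Lemma 2(a), $\mathrm{OPT}\ge\beta n\ge c_1LN/b$ for an absolute constant $c_1>0$. If $c<c_1/C_2$, a solution with ratio $cNL^2/b^3$ has value greater than $C_2b^2/L$, so it is not weak.

Computing $j(T)$ for the output therefore distinguishes the two cases. The test never accepts a NO instance, so a randomized algorithm with this ratio would give NP = RP. $\square$

### 3.2 Search Algorithm

The algorithm maximizes the expected reach at a slightly lower level $-\epsilon$, and spends a small part of the budget on *guards* that make the load small. We show that a small load gives exponential tail bounds, that guards can be found, and that lowering the level has a bounded cost.

**Tail Bounds from Small Load.** The first step compares the actual reach at level 0 with the expected reach at a nearby level.

**Lemma 3.** *Let $\epsilon,\Delta,\mu>0$.*

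*(a) If $T$ has load at most $\mu$ at level $-\epsilon$, then $\Pr[|R(T)|\le\sigma_{-\epsilon}(T)-\Delta]\le e^{-\epsilon\Delta/\mu}$.*

*(b) If $T$ has load at most $\mu$ at level $\epsilon$, then $\Pr[|R(T)|\ge\sigma_\epsilon(T)+\Delta]\le e^{-\epsilon\Delta/\mu}$.*

*Proof.* (a) Let $Y=|R_{-\epsilon}(T)|$. For $s\in[-\epsilon,0]$, let $g_s$ be the indicator of $|R_s(T)|\le\mathbb EY-\Delta$, and let $P(s)=\mathbb Eg_s$. Since $Y\le|R_s(T)|$,
$$\mathrm{Cov}(Y,g_s)\le-\Delta P(s).$$

Write $Y=\sum_tf_t$, where $f_t$ indicates that $t\in R_{-\epsilon}(T)$. The search from $t$ stopped at $T$ is a decision tree for $f_t$. Apply Lemma 1 with one coordinate per edge, recording its states at levels $-\epsilon$ and $s$. Summing over $t$ and using (2),
$$|\mathrm{Cov}(Y,g_s)|\le\mu\sum_{(u,v)\in E}p_{uv}(s)(1-p_{uv}(s))\Pr[(u,v)\text{ is pivotal for }g_s].$$
Here an edge is pivotal if changing its state at level $s$ changes $g_s$. As $g_s$ is decreasing in the live edges, the chain rule shows that the sum equals $-P'(s)$. Thus $P'(s)\le-(\Delta/\mu)P(s)$. Integrating from $-\epsilon$ to 0 proves (a).

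(b) Let $Y=|R_\epsilon(T)|$. For $s\in[0,\epsilon]$, let $g_s$ be the indicator of $|R_s(T)|\ge\mathbb EY+\Delta$. Now $Y\ge|R_s(T)|$ and $g_s$ is increasing. The same argument gives $\Delta P(s)\le\mathrm{Cov}(Y,g_s)\le\mu P'(s)$. Hence $1\ge P(\epsilon)\ge e^{\epsilon\Delta/\mu}P(0)$. $\square$

**Finding Guards.** If each list is read as a voter's ranking, a set of small load is an approximately stable committee [7]. We need a bound in terms of the best coverage, which can be much smaller than the total weight.

**Lemma 4.** *Let $k\ge1$, and suppose a weighted family of lists has $\mathrm{cov}(S)\le M$ whenever $|S|\le k$. Then some set $W$ with $|W|\le k$ has load at most $64M/k$. If the family is given explicitly, such a set can be found in polynomial time without knowing $M$.*

*Proof.* We use induction on $k$. For $k<8$, take $W=\emptyset$, whose load is at most $M$. Otherwise let $j=\lfloor k/8\rfloor\ge k/16$.

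For a probability distribution $z$ on $V$, define
$$F_v(z)=\sum_{\ell\ni v}\mathrm{wt}(\ell)\big(1-z(\ell_{\le v})\big)^j,$$
where $\ell_{\le v}$ is the prefix of $\ell$ ending at $v$. Each $F_v$ is convex.

Draw $j+1$ independent nodes from $z$. Then $\sum_vz_vF_v(z)$ is the expected weight of the lists that contain the first draw with no other draw at or before it. For each list, the corresponding events for the $j+1$ draws are disjoint and equally likely. Each implies that the list meets the drawn set. Hence
$$\sum_vz_vF_v(z)\le M/(j+1)\qquad\text{for every }z.$$
By the minimax theorem, with $y$ also ranging over distributions,
$$\min_z\max_vF_v(z)=\max_y\min_z\sum_vy_vF_v(z)\le M/(j+1).$$

The total weight $\omega$ of the family is at most $NM$, and the partial derivatives of $F_v$ are at most $k\omega$ in absolute value. Subgradient descent therefore minimizes $\max_vF_v$ to additive error $\omega/(Nk^2)\le M/k^2$ in polynomial time. This yields $z$ with $F_v(z)\le M/j$ for all $v$.

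Let $P_\ell$ be the longest prefix of $\ell$, possibly empty, with $z$-mass at most $1/(2j)$. Since $(1-\frac1{2j})^j\ge\frac12$, the lists with $v\in P_\ell$ have weight at most $2F_v(z)\le32M/k$.

Call $\ell$ *long* if $P_\ell\ne\ell$. For a long list, let $P_\ell^+$ be $P_\ell$ together with the next node, so that $z(P_\ell^+)>1/(2j)$. Greedily choose a set $W_1$ of at most $\lfloor k/2\rfloor$ nodes to hit these extended prefixes. By averaging over $z$, each step hits at least a $1/(2j)$ fraction of the remaining weight. Since $\lfloor k/2\rfloor\ge4j$, at most an $e^{-2}$ fraction of the weight of the long lists is missed. The weight that is hit is at most $\mathrm{cov}(W_1)\le M$. So the missed lists have weight at most $M/(e^2-1)\le M/4$.

Apply the induction hypothesis to the missed lists, with budget $\lceil k/2\rceil$ and bound $M/4$. This gives $W_2$ with load at most $32M/k$ on those lists. Let $W=W_1\cup W_2$. Any other list contributes to $\mathrm{load}_W(v)$ only if $v\in P_\ell$. The load of $W$ is therefore at most $64M/k$. $\square$

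**The Cost of Lowering the Level.** A fixed seed set can lose almost all of its reach when the level drops. Adding random seeds limits the loss. The derivative estimate below follows the argument of [12].

**Lemma 5.** *For $s_1<s_2$ and $h>0$,*
$$\sigma^*_{s_2}\le e^{(s_2-s_1)/\sqrt h}\,(1+hN/b)\,\sigma^*_{s_1}.$$

*Proof.* For $h\ge1$, this follows from $\sigma^*_{s_2}\le N$ and $\sigma^*_{s_1}\ge b$. Otherwise, let $S$ attain $\sigma^*_{s_2}$, and let $U$ contain each node independently with probability $h$. Fix a root $t$ and put $\phi(s)=\Pr[t\in R_s(S\cup U)]$.

Run the search from $t$ at level $s$, stopped at $S\cup U$. Let $J$ count the nodes appended after the root, and let
$$Q=\sum_{(u,v)\text{ tested}}\big(\mathbf 1[(u,v)\text{ is live}]-p_{uv}(s)\big).$$
Given $U$, the quantity $Q$ is the logarithmic derivative in $s$ of the probability of the observed run. Hence $\phi'(s)=\mathbb E\big[Q\cdot\mathbf 1[t\in R_s(S\cup U)]\big]$.

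The terms of $Q$ are martingale differences, and each tested live edge appends one node. So
$$\mathbb EQ^2\le\mathbb E\sum_{(u,v)\text{ tested}}p_{uv}(s)=\mathbb EJ.$$
To bound $\mathbb EJ$, reveal whether a node lies in $U$ only when it is listed. Each appended node lies in $U$ with conditional probability $h$, and the first one that does ends the search successfully. Thus $h\,\mathbb EJ\le\phi(s)$.

By Cauchy–Schwarz, $\phi'(s)\le\sqrt{\phi(s)\,\mathbb EQ^2}\le\phi(s)/\sqrt h$. Integrating and summing over $t$ gives
$$\sigma^*_{s_2}\le e^{(s_2-s_1)/\sqrt h}\;\mathbb E_U\,\sigma_{s_1}(S\cup U).$$
By (1), the last expectation is at most $(1+hN/b)\sigma^*_{s_1}$. $\square$

Algorithm 1 combines the three steps.

> **Algorithm 1** Guarded Reverse Sampling
>
> **Input:** $G$, $b$, $\eta$, $\kappa$. **Output:** a seed set $T$.
>
> 1. If $\kappa b<1$ or $L>b$, return any $b$ nodes.
> 2. Set $k\leftarrow\lfloor\kappa b\rfloor$. Choose $\epsilon\in\left[\frac{129L}{\kappa k},\frac{130L}{\kappa k}\right]$ with $e^\epsilon$ rational.
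> 3. Sample $2N^3$ independent reverse lists at level $-\epsilon$ from uniform roots. Give each weight $1/(2N^2)$.
> 4. Choose a set $S$ of $b-k$ nodes by greedy maximum coverage on the sample.
> 5. Choose a set $W$ of at most $k$ guards by applying Lemma 4 to the sample.
> 6. Return $T=S\cup W$.

*Proof of Theorem 3.2.* If step 1 returns, then $NL^2/(\kappa^6b^3)\ge N/b$, so the trivial ratio suffices. Otherwise $k\ge\kappa b/2$ and
$$\epsilon\le\frac{260L}{\kappa^2b}\le\frac{260}{\kappa^2}.$$
In particular, $e^\epsilon$ can be chosen with polynomially many bits, and all steps take polynomial time. Write $A=\sigma^*_{-\epsilon}$ and $B=\sigma^*_\epsilon$.

*Sampling.* Each empirical coverage or load value is an average of $2N^3$ independent variables in $[0,N]$. By Hoeffding's inequality, it differs from its true value by more than 1 with probability at most $2e^{-4N}$. There are at most $2^N(N+1)$ such values. With probability at least $1-e^{-N}$, all errors are at most 1, and we assume this from now on.

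*The output.* The greedy guarantee [10] for $b-k$ steps gives at least a $1-e^{-(b-k)/b}\ge1-1/e-\kappa$ fraction of the best empirical coverage by $b$ nodes. Since $\kappa A\ge\kappa b\ge1$,
$$\sigma_{-\epsilon}(T)\ge(1-1/e-\kappa)(A-1)-1\ge(1-1/e-3\kappa)A.$$
By Lemma 4, the true load of $T$ at level $-\epsilon$ is at most $64(A+1)/k+1\le129A/k$. With $\Delta=\kappa A$, the bound in Lemma 3(a) is at most $e^{-L}\le1-\eta$. Therefore
$$q_\eta(T)\ge(1-1/e-4\kappa)A.\tag{4}$$

*The optimum.* Let $S^*$ attain OPT. Applied to the level-$\epsilon$ family, Lemma 4 gives a set $W^*$ of at most $k$ nodes with load at most $64B/k$. By (1), $\sigma_\epsilon(S^*\cup W^*)\le(1+\kappa)B$. Lemma 3(b) with $\Delta=\kappa B$ gives
$$\Pr\big[|R(S^*\cup W^*)|\ge(1+2\kappa)B\big]\le e^{-2L}<\eta.$$
Hence $\mathrm{OPT}\le(1+2\kappa)B$.

*Comparison.* Lemma 5 with $h=4\epsilon^2/\kappa^2$ gives
$$B\le e^\kappa\left(1+\frac{CNL^2}{\kappa^6b^3}\right)A,\qquad C=4\cdot260^2.\tag{5}$$
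Finally, $(1-1/e-4\kappa)/\big((1+2\kappa)e^\kappa\big)\ge(1-1/e-4\kappa)(1-3\kappa)\ge1-1/e-6\kappa$. $\square$

**Remark.** The same bounds measure, without any complexity assumption, how far the best expected reach can exceed the best guaranteed reach. For $\frac12\le\eta\le1-e^{-b}$, the largest value of $\sigma_0^*/\mathrm{OPT}$ over $N$-node networks is $\Theta(1+NL^2/b^3)$. The upper bound follows from (4), (5) and $\sigma_0^*\le B$, or from the trivial bound $N/b$ when step 1 applies. For the lower bound, take the core alone with $\alpha=\frac16$, $m=2b$ and $n=N$. Lemma 2 gives $\sigma_0^*=\Omega(LN/b)$ and $\mathrm{OPT}=O(b^2/L)$.

## 4 Other Propagation Models

In a *triggering model* [8], each node independently draws the set of its live incoming edges. We assume that these sets can be sampled in polynomial time. The *Linear Threshold* (LT) model is the case in which each node picks at most one in-neighbour, with probabilities given by the edge weights. In this section, $\eta\in(0,1)$ is a fixed rational, and constants may depend on it.

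**Theorem 4.1.** *Under triggering models, Problem 1 has a randomized polynomial-time algorithm with ratio $O(1+N/b^2)$.*

**Theorem 4.2.** *There is $c_\eta>0$ with the following property. Let $N(b)\le b^{O(1)}$ be computable in time polynomial in $b$, with $c_\eta N/b^2\ge1$ for all large $b$. Under the LT model, Problem 1 restricted to $N=N(b)$ is NP-hard to approximate within $c_\eta N/b^2$.*

*Proof of Theorem 4.1.* Let $k=\lfloor b/2\rfloor$ and $d=\lfloor(1-\eta)k/2064\rfloor$. If $d=0$, then $b=O(1)$ and arbitrary seeds suffice. Otherwise $d=\Omega(b)$.

A reverse search now reveals all live incoming edges of a node when it processes that node. Truncate every list to its first $d$ entries. Let $Y(T)\le|R(T)|$ count the roots whose truncated lists meet $T$, and let $A=\max_{|S|\le b}\mathbb EY(S)\ge b$.

Run steps 3–6 of Algorithm 1 on truncated lists from the input model. As in the previous proof, with probability at least $1-e^{-N}$, the output $T$ has load at most $\mu=129A/k$, and $Y=Y(T)$ satisfies
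$$\mathbb EY\ge(1-e^{-1/2})(A-1)-1\ge A/4.$$

Write $Y=\sum_tf_t$, where $f_t$ indicates that the truncated list of $t$ meets $T$. Take one coordinate per node. The stopped search for $f_t$ reads at most $d$ coordinates, and the expected number of searches that read a given coordinate is at most $\mu$. Resampling coordinate $v$ can decrease $f_t$ only if $f_t=1$ and its search read $v$. Lemma 1 with $g=Y$ therefore gives
$$\mathrm{Var}\,Y\le\mu\sum_v\sum_t\Pr[f_t=1\text{ and its search reads }v]\le\mu d\,\mathbb EY.$$
By Chebyshev's inequality, $\Pr[Y\le\mathbb EY/2]\le2064d/k\le1-\eta$. Thus $q_\eta(T)\ge A/8$.

Now let $U$ contain each node independently with probability $1/d$. If a full list meets an optimal set $S^*$, its truncation either meets $S^*$ or has $d$ entries. In both cases it meets $S^*\cup U$ with probability at least $1-1/e$. By (1),
$$(1-1/e)\,\mathbb E|R(S^*)|\le\big(1+N/(db)\big)A.$$
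Markov's inequality gives $\mathrm{OPT}\le\mathbb E|R(S^*)|/\eta$, which completes the proof. $\square$

*Proof of Theorem 4.2.* Use the vertex cover instance of Section 3.1, and let $\nu\le2b$ be its number of vertices. Fix rationals $\gamma\le1$ and $\xi>0$ with
$$\gamma\ge\eta+\xi,\qquad\gamma(1-\rho/9)\le\eta-3\xi.$$
Each vertex of $H$ picks one of its three neighbours uniformly. Add as many layers of width $w=\lceil b/\xi\rceil$ as fit within $N$ nodes, and leave the remaining nodes isolated. A node in the first layer picks each vertex of $H$ with probability $\gamma/\nu$. A node in any later layer picks a uniform node of the previous layer.

For the analysis, continue the layers indefinitely. Consider a set occupying a fraction $x$ of one layer, and let $X_i$ be the fraction of nodes it reaches $i$ layers later. Then $X_0=x$ and $wX_{i+1}\sim\mathrm{Bin}(w,X_i)$. This martingale is absorbed at 1, in which case the set *fixes*, or at 0, in which case it *dies*. Given $X_i$, it fixes with probability $X_i$. Consequently,
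$$\mathbb E[X_i;\text{dies}]=\mathbb E[1-X_i;\text{fixes}]=\mathbb E[X_i(1-X_i)]=(1-1/w)^ix(1-x).$$
Summing over $i\ge0$, and counting nodes from the starting layer onwards,
$$\mathbb E[\text{nodes reached};\text{dies}]=\mathbb E[\text{nodes missed};\text{fixes}]\le w^2x.\tag{6}$$

In the YES case, seeding a vertex cover activates all of $H$. The active part of the first layer then fixes with probability $\gamma$. By (6) and Markov's inequality, with probability at least $\gamma-\xi\ge\eta$, at most $w^2/\xi$ layer nodes are missed. So $\mathrm{OPT}\ge N-w-w^2/\xi\ge N/2$ if $c_\eta$ is small enough.

Call a seed set *weak* if at least $\rho b$ edges of $H$ have no seeded endpoint. In the NO case, every seed set is weak. The endpoints of such an edge pick each other with probability $1/9$, and both then stay inactive. Pairs that pick each other are disjoint. So a weak set activates an expected fraction of $H$ that is at most $1-\frac{2\rho b}{9\nu}\le1-\rho/9$.

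Take as *sources* the part of the first layer activated from $H$, and each individual seed in the layers. For a weak set, their expected fractions sum to at most $\gamma(1-\rho/9)+b/w\le\eta-2\xi$. This also bounds the probability that some source fixes. By (6) and Markov's inequality, the sources that die reach more than $w^2/\xi$ nodes with probability at most $\xi$. Hence every weak $T$ has
$$q_\eta(T)\le w^2/\xi+\nu+b=O(b^2).$$

For small enough $c_\eta$, a solution with ratio $c_\eta N/b^2$ is therefore not weak in the YES case. Testing the output for weakness distinguishes the two cases. $\square$

## 5 Conclusion

For $N$ polynomial in $b$ and $\frac12\le\eta\le1-e^{-b}$, the best ratio for tail bound optimization under the IC model is $\Theta(1+NL^2/b^3)$, unless NP = RP. At fixed confidence, arbitrary seeds can be beaten by a factor of order $\min\{b^2,N/b\}$. At failure probability $2^{-b}$, they are optimal up to a constant.

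These are worst-case results. The constants and the sample size in Algorithm 1 are large, and we have not evaluated it experimentally. We leave open the tight dependence on $\eta$ as $\eta\to0$, and the dependence on $\eta$ under the LT model.
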